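# The Approximation Threshold of Boosting Influence Spread with Partition Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting influence spread is a standard example of monotone non-submodular maximization. Its known guarantees on general networks are data dependent or exponential in the budget. We determine its approximability in terms of the reproduction numbers $r$ and $R$ of the network before and after boosting. If a boost multiplies transmission rates by a fixed factor and $R<1$, the objective is within a factor $(1-r)/(1-R)$ of an explicit additive function, on every directed graph. This gives an algorithm with that ratio under every matroid constraint. The ratio is optimal for partition matroids under the Unique Games Conjecture, and for a cardinality constraint under the Small-Set Expansion Hypothesis. For arbitrary arc probabilities, the optimal ratio is $1/(1-R)$ unless P = NP. For every $R>1$, approximation within $\Omega(n)$ is NP-hard, however weak the boost is.

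## 1 Introduction

A viral campaign can use its budget to make selected users more receptive. Lin, Chen and Lui [2017] model this with an independent cascade started from fixed seeds. An arc $(u,t)$ transmits with probability $p^1_{ut}$ if $t$ is boosted, and with probability $p^0_{ut}\le p^1_{ut}$ otherwise. Let $f(S)$ be the increase in expected spread when $S$ is boosted. To share the budget among groups, Nguyen and Thai [2022] split the non-seed users into $V=V_1\uplus\dots\uplus V_k$ and ask for

$$\max\{f(S): |S\cap V_i|\le b_i\ \ \forall i\in[k]\}.\tag{BoostMP}$$

Two boosts on one path reinforce each other, while two boosts on merging paths compete. So $f$ is neither submodular nor supermodular.

Nguyen and Thai analyze the problem through a diminishing-return ratio $\gamma$ and a curvature $\alpha$. They note that the resulting guarantees can be poor, and ask what the best ratio is. Better estimates of $\gamma$ cannot help here. On a directed path with uniform probabilities and budget $b$, we already have $\gamma\le(p^0/p^1)^b$. This leaves two questions: (1) Which property of a network decides whether boosting can be approximated? (2) When it can be, what is the optimal ratio?

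**Our Contribution.** Our main model is the *$c$-fold boost* $p^1=1-(1-p^0)^c$, which Lin, Chen and Lui use in their experiments. Let $r$ bound the total transmission rate out of a non-seed node, and let $R=cr$.

| Instances | Best polynomial-time ratio | Assumption for hardness |
|---|---|---|
| $c$-fold, $R<1$ | $(1-r)/(1-R)$ | Unique Games; Small-Set Expansion for $k=1$ |
| arbitrary $p^0\le p^1$, out-sums of $p^1$ at most $R<1$ | $1/(1-R)$ | P ≠ NP |
| $c$-fold, any $c>1$ and $R>1$ | $\Omega(n)$, even for $k=1$ | P ≠ NP |

The algorithms have an inverse-polynomial additive sampling error.

The central result is Theorem 1, which places $f$ between two multiples of one additive function. Reinforcement along paths alone forces the factor $(1-r)/(1-R)$. One would expect overlaps between cascades to cost more, as they cost $e/(e-1)$ in influence maximization. We prove that they cost nothing further. A recoloring argument pays for each overlap with reinforcement that is wasted on users who are already active.

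## 2 Related Work

**Boosting.** Seed selection in the independent cascade model is submodular [Kempe et al., 2003]. For boosting, Lin et al. [2017] prove NP-hardness and give an FPTAS on bidirected trees. On general graphs they maximize a submodular lower bound on $f$, following the sandwich method of Lu et al. [2015]. Their guarantee depends on the unknown quality of that bound at the optimum. Our proof starts from the same lower bound. Kuhnle et al. [2018] treat a related model through diminishing-return ratios.

**Non-submodular maximization.** For weak submodularity ratio $\gamma_s$ and a cardinality constraint, greedy has ratio $1/(1-e^{-\gamma_s})$ [Das and Kempe, 2011]. This is optimal with value queries [Harshaw et al., 2019]. For matroids, see Chen et al. [2018] and the recent improvement of Fu et al. [2026]. We compare with these bounds at the end of Section 4.

**Percolation.** Lemonnier et al. [2014] use transmission rates to bound subcritical influence. Lemma 1 uses the comparison argument of Kuulasmaa [1982]. Inequality (5) is a susceptibility bound of the kind in Aizenman and Newman [1984]. Changing the state of pivotal arcs, as in Lemma 4, is a standard device in percolation.

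## 3 Definitions and Notations

Let $n=|V|$ and $b=\sum_i b_i$, and let $S^*$ be an optimal solution. Each node $v\in V$ has a value $\omega_v>0$, and spread means the total value of the active nodes in $V$. The usual problem has $\omega\equiv1$, as do all our hard instances. Loops and arcs into seeds do not affect the cascade and are ignored.

**Definition 1.** A *$c$-fold instance*, for $c>1$, has finite rates $h_{ut}\ge0$ with $p^0_{ut}=1-e^{-h_{ut}}$ and $p^1_{ut}=1-e^{-ch_{ut}}$. It has *reproduction numbers* $r$ and $R=cr$ if
$$\sum_{t\in V}h_{ut}\,\omega_t\le r\,\omega_u\qquad\text{for all }u\in V.$$

Nothing is assumed about degrees, cycles, total incoming rates, or arcs leaving seeds. For example, an undirected graph with degrees $d_v$, rates $h_{ut}=r/d_t$ and values $\omega_v=d_v$ qualifies. We write
$$\theta=c-1,\qquad \rho=\frac{1-r}{1-R},\qquad h(U,t)=\sum_{u\in U}h_{ut}.$$

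**Red and blue arcs.** Independently for each $(u,t)$, draw $\mathrm{Poisson}(h_{ut})$ red arcs and $\mathrm{Poisson}(\theta h_{ut})$ blue arcs from $u$ to $t$. When $S$ is boosted, the cascade uses all red arcs and the blue arcs with head in $S$.

Let $A$ consist of the seeds and all nodes red-reachable from them. A node $t\notin A$ is an *entry* if a blue arc goes from $A$ to $t$. Given $A$, all arcs leaving $V\setminus A$ have their original law. Each $t\notin A$ is an entry, independently of those arcs and of the other nodes, with probability
$$q_t=1-e^{-\theta h(A,t)}.$$

**Balance.** For the analysis we add a dummy seed of value 1 with no outgoing arcs. We give it incoming rates that make Definition 1 an equality for every $u$. It belongs to $A$ and does not affect $f$.

For $U\subseteq V$, let $\mathrm{out}(U,U')$ be the sum of the values of the heads of the red arcs from $U$ to $U'$, counted with multiplicity. Let $\mathrm{out}(U)$ be the same sum over all heads, and put $\mathrm{bal}(U)=\omega(U)-\mathrm{out}(U)$.

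If each event $\{u\in U\}$ is independent of the red arcs leaving $u$, then
$$\mathbb E\,\mathrm{bal}(U)=(1-r)\,\mathbb E\,\omega(U).\tag{1}$$
This applies to red-reachable sets and their intersections, since reaching $u$ never depends on arcs leaving $u$.

Let $\mathrm{src}(U)$ be the set of nodes of $U$ that receive no red arc from $U$. Every other node of $U$ is cancelled by an arc inside $U$, so
$$\mathrm{bal}(U)\le\omega(\mathrm{src}(U))-\mathrm{out}(U,\overline U).\tag{2}$$

## 4 The DAMP Algorithm

In this section the instance is $c$-fold and $R<1$. DAMP gives every node a score and takes the best nodes of each group.

An unboosted node receives a cascade at its original rate. A boosted node receives it at $c$ times that rate, but this is useful only if the node is not already an entry. Accordingly, given $A$, define
$$\lambda_t=\max\{1,\ c(1-q_t)\}.$$
For $B\supseteq A$ and $x\notin B$, let $\chi(x;B)$ be the expected value of a cascade from $x$ inside $V\setminus B$ with rates $\lambda_th_{ut}$. The score of $v$ is
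$$\ell_v=\mathbb E\big[\mathbf 1\{v\notin A\}\,q_v\,\chi(v;A)\big],$$
and $\ell(S)=\sum_{v\in S}\ell_v$.

> **Algorithm 1: DAMP**
>
> **Input:** a $c$-fold instance and $\epsilon,\delta\in(0,1)$.
>
> 1. Repeat $\lceil 2b^2\epsilon^{-2}\ln(2n/\delta)\rceil$ times:
>    - Sample $A$, and compute $q_t,\lambda_t$ for $t\notin A$.
>    - Keep each arc $(u,t)$ inside $V\setminus A$ with probability $1-e^{-\lambda_th_{ut}}$.
>    - For each $v\notin A$, record $q_v$ times the value reachable from $v$. Record 0 for $v\in A$.
> 2. **Return** the $b_i$ nodes of each $V_i$ with the largest average records.

**Theorem 1.** *For every $S\subseteq V$,*
$$\frac{1-R}{1-r}\,\ell(S)\ \le\ f(S)\ \le\ \ell(S).$$

**Theorem 2.** *DAMP runs in time polynomial in the input size, $1/\epsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$, its output satisfies $f(S)\ge f(S^*)/\rho-\epsilon\,\omega(V)$.*

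*Proof.* The records lie in $[0,\omega(V)]$ and have mean $\ell_v$. By Hoeffding's inequality, with probability at least $1-\delta$ every average is within $\epsilon\,\omega(V)/(2b)$ of its mean. Then $\ell(S)\ge\ell(S^*)-\epsilon\,\omega(V)$, and Theorem 1 applies. ∎

Only Step 2 uses the constraint. The guarantee therefore holds for any constraint over which additive functions can be maximized, including any matroid or the intersection of two matroids.

### The upper bound in Theorem 1

**Lemma 1.** $f(S)\le\ell(S)$.

*Proof.* Condition on $A$, and let $D$ be the set of entries in $S$. A path to a newly active node can leave $A$ only through $D$. After its last node $v\in D$, the path avoids $A\cup D$. Hence the expected gain is at most $\sum_{v\in S\setminus A}q_v\chi'_v$, where $\chi'_v$ is the expected value reached from $v$ in the boosted graph on $V\setminus A$ after deleting the arcs into $D\setminus\{v\}$.

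In this graph, the incoming arcs of different nodes are independent. Let $t\ne v$ and $z=h(U,t)$. Some arc goes from $U$ to $t$ with probability $1-e^{-z}$ if $t\notin S$, and $(1-q_t)(1-e^{-cz})$ if $t\in S$. By concavity of $1-e^{-z}$, both are at most $1-e^{-\lambda_tz}$.

Replace the incoming arcs of one node $t$ at a time by independent arcs of rates $\lambda_th_{ut}$. Fix a target and all other arcs. Either the arcs into $t$ are irrelevant, or the target is reached exactly when some arc goes to $t$ from the set that $v$ reaches without $t$. So no replacement lowers the probability of reaching the target, and $\chi'_v\le\chi(v;A)$. ∎

### The lower bound in Theorem 1

Fix $S$, and let $D$ again be the set of entries in $S$. For $v\notin A$, let $N_v$ be the set red-reachable from $v$ inside $V\setminus A$. For distinct $v,t\notin A$, define:

- $K_{vt}$, the set red-reachable from $v$ inside $V\setminus(A\cup\{t\})$, and $z_{vt}=h(K_{vt},t)$;
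- $F_{vt}=N_t\setminus K_{vt}$;
- $\alpha_{vt}=\mathrm{out}(F_{vt},A)$ and $\zeta_{vt}=\mathrm{out}(F_{vt},K_{vt})$;
- $\beta_{vt}=\omega_t-\mathbb E[\alpha_{vt}\mid A,K_{vt}]$.

If $t\notin N_v$, then $K_{vt}=N_v$. A simple red path from $t$ in $V\setminus A$ cannot leave $K_{vt}$ after entering it. So $F_{vt}$ is the set red-reachable from $t$ inside $V\setminus(A\cup K_{vt})$.

Given $A$ and $K_{vt}$, three families of arcs are independent and have their original laws: the blue arcs leaving $A$, the arcs from $K_{vt}$ to $t$, and the arcs leaving $V\setminus(A\cup K_{vt})$. The last family determines $F_{vt}$, $\alpha_{vt}$ and $\zeta_{vt}$. By (1) and (2),
$$0\le\mathbb E[\mathrm{bal}(F_{vt})\mid A,K_{vt}]\le\beta_{vt}-\mathbb E[\zeta_{vt}\mid A,K_{vt}].\tag{3}$$

We give each $v\notin A$ three nonnegative credits:

- $X_v$ is the sum of $\omega_t$ over blue arcs $(u,t)$ with $u\in N_v$ and $t\in A$.
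- $Y_v$ is the sum of $\alpha_{vt}$ over blue arcs $(u,t)$ with $u\in N_v$ and $t\notin A\cup N_v$.
- $Z_v=\sum_{t\notin A,\,t\ne v}(c-\lambda_t)\,z_{vt}\,\beta_{vt}$.

Lemma 2 shows that each single cascade earns these credits. Lemmas 3 and 4 spend them on overlaps.

**Lemma 2.** *Given $A$, for every $v\notin A$,*
$$(1-r)\,\mathbb E\,\omega(N_v)-(1-R)\,\chi(v;A)\ \ge\ \mathbb E[X_v+Y_v+Z_v].$$

*Proof.* Realize the rates $\lambda_th_{ut}$ by the red arcs together with extra arcs of rates $(\lambda_t-1)h_{ut}$. Let $F$ be the set red-reachable from $x$ inside $V\setminus B$. A path from $x$ to a node outside $F$ makes its last exit from $F$ along an extra arc. Thus
$$\chi(x;B)\le\mathbb E\Big[\omega(F)+\sum_{t\notin B\cup F}(\lambda_t-1)\,h(F,t)\,\chi(t;B\cup F)\Big].\tag{4}$$
Counting paths gives $\chi(t;\cdot)\le\omega_t/(1-R)$. Substituting this and $\lambda_t-1\le\theta$ into (4) gives $\chi(x;B)\le\big(1+\frac{\theta r}{1-R}\big)\mathbb E\,\omega(F)$. By (1), this says
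$$(1-R)\,\chi(x;B)\le\mathbb E\,\mathrm{bal}(F).\tag{5}$$

Now use (4) with $x=v$ and $B=A$. For $t\notin A\cup N_v$, inequalities (5) and (3) give $(1-R)\chi(t;A\cup N_v)\le\beta_{vt}$. Since every $\beta_{vt}$ is nonnegative,
$$(1-R)\chi(v;A)\le\mathbb E\Big[(1-R)\,\omega(N_v)+\sum_{t\notin A,\,t\ne v}(\lambda_t-1)z_{vt}\beta_{vt}\Big].$$
On the other hand, $R-r=\theta r$, so
$$(1-r)\,\omega(N_v)=(1-R)\,\omega(N_v)+\theta\sum_t h(N_v,t)\,\omega_t .$$
Take expectations and subtract. The terms with $t\in A$ give $\mathbb E X_v$. As $h(N_v,t)\ge z_{vt}$, each other $t\neq v$ gives at least the expectation of
$$z_{vt}\big(\theta\omega_t-(\lambda_t-1)\beta_{vt}\big)=\theta z_{vt}\,\mathbb E[\alpha_{vt}\mid A,K_{vt}]+(c-\lambda_t)z_{vt}\beta_{vt}.$$
Summed over $t$, the first term has expectation at least $\mathbb EY_v$, and the second has expectation $\mathbb EZ_v$. ∎

Call a pair $\{v,v'\}\subseteq D$ *linked* if an arc of either color goes from $N_v$ to $v'$ or from $N_{v'}$ to $v$.

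**Lemma 3.**
$$\mathbb E\sum_{\{v,v'\}\text{ linked}}\mathrm{bal}(N_v\cap N_{v'})\ \le\ \mathbb E\sum_{v\in D}\big(\tfrac12X_v+Z_v\big).$$

*Proof.* Define
$$P_{vt}=\mathbf 1\{t\in N_v\}\big(\omega_t\mathbf 1\{t\in\mathrm{src}(N_t)\}-\alpha_{vt}\big),$$
$$P'_{vt}=\zeta_{vt}\,\mathbf 1\{\text{a blue arc goes from }K_{vt}\text{ to }t\}.$$
For a linked pair $\{v,t\}$ and $J=N_v\cap N_t$, we claim that
$$\mathrm{bal}(J)\le P_{vt}+P'_{vt}+P_{tv}+P'_{tv}.\tag{6}$$
Up to symmetry there are three cases, and each follows from (2).

- Suppose $t\in N_v$ and $v\notin N_t$. Then $J=N_t\supseteq F_{vt}$, and $t$ is the only possible source of $J$.
- Suppose $t\in N_v$ and $v\in N_t$. Then $J=N_v=N_t$ has no source. Its subsets $F_{vt}$ and $F_{tv}$ are disjoint, because a shortest red path from $\{v,t\}$ to a node of $J$ places that node in $K_{vt}$ or $K_{tv}$. Hence $\mathrm{bal}(J)\le-\alpha_{vt}-\alpha_{tv}$.
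- Suppose neither node reaches the other, and a blue arc goes from $N_v$ to $t$. Every source of $J$ differs from $t$, so it receives a red arc from $N_t\setminus J=F_{vt}$. Hence $\mathrm{bal}(J)\le\zeta_{vt}$.

We have $c-\lambda_t=\min\{\theta,cq_t\}\in[\theta q_t,cq_t]$. Choose $\sigma_t\in[0,1]$, as a function of $q_t$, with $(\theta+\sigma_t)q_t=c-\lambda_t$. Then $(1-\sigma_t)q_t=(cq_t-\theta)_+$.

Let $E_{vt}$ be the event that a red arc goes from $K_{vt}\setminus N_t$ to $t$. It occurs whenever $t\in N_v$ and $t\in\mathrm{src}(N_t)$. Therefore
$$P_{vt}+P'_{vt}\le\Big[\sigma_t\mathbf 1\{t\in N_v\}(\omega_t-\alpha_{vt})+P'_{vt}\Big]+(1-\sigma_t)\,\omega_t\mathbf 1_{E_{vt}}.\tag{7}$$
Both $P$ and $P'$ vanish on unlinked pairs, so we may sum (7) over all ordered pairs of distinct nodes in $D$.

*The bracket.* Condition on $A$, on $K_{vt}$ and on $v\in D$. By independence and (3), the bracket times $\mathbf 1\{t\in D\}$ has expectation at most
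$$q_t(\sigma_t+\theta)z_{vt}\beta_{vt}=(c-\lambda_t)z_{vt}\beta_{vt}.$$
These terms total at most $\mathbb E\sum_{v\in D}Z_v$.

*The last term.* Fix $v,t\in S$ and condition on all arcs whose head is not $t$. Let $A^0$ be the set red-reachable from the seeds without $t$. The term vanishes unless $v\notin A^0$ and a blue arc goes from $A^0$ to $v$, so assume both.

Let $T$ be the set red-reachable from $t$ outside $A^0$. Let $K$ be the set red-reachable from $v$ outside $A^0\cup\{t\}$. Put $y=h(A^0,t)$ and $z=h(K\setminus T,t)$.

With probability $e^{-y}$ we have $t\notin A$. In that case $A=A^0$ and $cq_t-\theta=1-ce^{-\theta y}$. So the expected contribution of the term is at most
$$e^{-y}\,(1-ce^{-\theta y})_+\,z\,\omega_t .$$
With probability $1-e^{-y}$ we have $A=A^0\cup T$. A red path in $K$ from $v$ to $K\setminus T$ cannot meet $T$. So in this case, if $z>0$, then $v\in D$ and $K\setminus T\subseteq N_v$. The blue arcs into $t$ therefore contribute at least $(1-e^{-y})\,\theta z\,\omega_t$ to the expectation of $\mathbf 1\{v\in D\}X_v$.

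It remains to show that $1-ce^{-\theta y}\le\frac\theta2(e^y-1)$, or equivalently $2ce^{-\theta y}+\theta e^y\ge c+1$. The AM–GM inequality with weights $1/c$ and $\theta/c$ gives
$$2ce^{-\theta y}+\theta e^y\ge c\,(2c)^{1/c}\ge c+1 .$$
The last step says $\ln(2c)\ge c\ln(1+1/c)$. The two sides agree at $c=1$, and the left side has the larger derivative. Thus the last terms total at most $\frac12\mathbb E\sum_{v\in D}X_v$. ∎

**Lemma 4.**
$$\mathbb E\sum_{\{v,v'\}\text{ unlinked}}\mathrm{bal}(N_v\cap N_{v'})\ \le\ \mathbb E\sum_{v\in D}\big(\tfrac12X_v+Y_v\big).$$

*Proof.* Fix $t\in V$. We count three kinds of objects.

- A *collision* is an unlinked pair with $t\in\mathrm{src}(N_v\cap N_{v'})$.
- An *$X$-witness* is a pair $(v,g)$ such that $v\in D$, $t\in A$, and $g$ is a blue arc from $N_v$ to $t$.
- A *$Y$-witness* is a pair $(v,g)$ such that $v\in D$, $t\in A$, $g$ is a blue arc from $N_v$ to some $x\notin A\cup N_v$, and a red arc goes from $F_{vx}$ to $t$.

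It suffices to prove
$$\mathbb E\,\#\text{collisions}\le\mathbb E\,\#Y\text{-witnesses}+\tfrac12\,\mathbb E\,\#X\text{-witnesses}.\tag{8}$$
Indeed, multiplying (8) by $\omega_t$, summing over $t$ and applying (2) gives the lemma.

Condition on the uncolored multigraph and fix an order of its arcs. The colors are independent, with odds $\theta:1$ for blue. Turning two red arcs blue therefore multiplies the probability of a coloring by $\theta^2$. The *entry arc* of an entry $v$ is the first blue arc from $A$ to $v$.

*Dominated sets.* Consider a coloring $\eta$. For a red arc $e$, let $\mathrm{Dom}(e)$ be the set of nodes that leave $A$ when $e$ is deleted.

Suppose $e\ne g$ and $\mathrm{Dom}(e)\cap\mathrm{Dom}(g)\ne\emptyset$. A simple red path from the seeds to a common node uses both arcs, say $e$ first. Then the tail of $g$ lies in $\mathrm{Dom}(e)$, since otherwise the path could be rerouted to avoid $e$. It follows that $\mathrm{Dom}(g)\subseteq\mathrm{Dom}(e)$. In particular, these sets form a laminar family.

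Let $\mathcal I$ be the set of red arcs from $A$ to $t$. Let $\mathcal I(e)$ consist of those with tail in $\mathrm{Dom}(e)$. A *split* is a partition of $\mathcal I$ into two nonempty sets of the form $\mathcal I(e)$. By laminarity, $\eta$ has at most one split $\{\mathcal I_1,\mathcal I_2\}$.

Call a red arc $e$ *eligible* if its head lies in $S\setminus\{t\}$ and turning $e$ alone blue makes $e$ the entry arc of its head. Let $C_i$ be the set of eligible arcs with $\mathcal I(e)=\mathcal I_i$, and put $s_i=|C_i|$. If there is no split, put $s_1=s_2=0$.

*Collisions.* Take a coloring with a collision $\{v,v'\}$, and let $e,e'$ be the two entry arcs. The pair is unlinked, so neither node reaches the other and $t\notin\{v,v'\}$. Turn $e$ and $e'$ red to obtain $\eta$.

In terms of the old coloring, the new active set is $A\cup N_v\cup N_{v'}$, with
$$\mathrm{Dom}(e)=N_v\setminus N_{v'},\qquad \mathrm{Dom}(e')=N_{v'}\setminus N_v .$$
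The node $t$ receives red arcs from both of these sets, and none from the old $A$ or from $N_v\cap N_{v'}$. So $\{\mathcal I(e),\mathcal I(e')\}$ is the split of $\eta$.

Turning $e$ alone blue in $\eta$ gives the active set $A\cup N_{v'}$. No arc goes from $N_{v'}$ to $v$, so $e$ is still the entry arc of $v$. Hence $e$ is eligible, and likewise $e'$. The coloring $\eta$ and the pair $\{e,e'\}$ determine the old coloring and the collision. Therefore
$$\mathbb E\,\#\text{collisions}\le\theta^2\,\mathbb E[s_1s_2].$$

*Witnesses.* Take $\eta$, an arc $e\in C_i$ with head $v$, and a red arc $g$ whose tail lies in $\mathrm{Dom}(e)$. Write $A_\eta$ for the active set of $\eta$, and turn $e$ and $g$ blue. In the new coloring,
$$A=A_\eta\setminus\mathrm{Dom}(e),\qquad A\cup N_v=A_\eta\setminus\mathrm{Dom}(g).$$
So $v\in D$ has entry arc $e$, and the tail of $g$ lies in $N_v$. Also $t\in A$, by an arc of $\mathcal I_{3-i}$. We use two choices of $g$.

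- If $g\in\mathcal I_i$, then $(v,g)$ is an $X$-witness. Every $e\in C_i$ has such a $g$.
- If $g\in C_i$, its head $x$ lies in $\mathrm{Dom}(g)$, and $F_{vx}=\mathrm{Dom}(g)$ contains the tails of $\mathcal I_i$. So $(v,g)$ is a $Y$-witness. Any two arcs of $C_i$ have intersecting dominated sets, so they can be named $e,g$ in this way.

The new coloring and its witness determine $e$, which is the entry arc of $v$, and hence they determine $\eta$. Therefore
$$\mathbb E\,\#X\text{-witnesses}\ge\theta^2\,\mathbb E[s_1+s_2],\qquad \mathbb E\,\#Y\text{-witnesses}\ge\theta^2\,\mathbb E\Big[\tbinom{s_1}2+\tbinom{s_2}2\Big].$$
Now (8) follows from
$$s_1s_2\le\frac{s_1^2+s_2^2}2=\binom{s_1}2+\binom{s_2}2+\frac{s_1+s_2}2 .\qquad∎$$

*Proof of Theorem 1.* Lemma 1 is the upper bound. Boosting $S$ activates all of $\bigcup_{v\in D}N_v$. Apply Bonferroni's inequality, and then (1) conditionally on $A$ and $D$:
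$$(1-r)f(S)\ge\mathbb E\sum_{v\in D}(1-r)\,\omega(N_v)-\mathbb E\sum_{\{v,v'\}\subseteq D}\mathrm{bal}(N_v\cap N_{v'}).$$
By Lemmas 3 and 4, the subtracted term is at most $\mathbb E\sum_{v\in D}(X_v+Y_v+Z_v)$. Given $A$, the set $D$ is independent of the sets $N_v$ and the credits. Lemma 2 therefore gives
$$(1-r)f(S)\ge(1-R)\,\mathbb E\sum_{v\in D}\chi(v;A)=(1-R)\,\ell(S).\qquad∎$$

### What would existing algorithms give?

A constant ratio for $R<1$ does not need Lemmas 3 and 4. The short argument for (5) shows that the sandwich method has ratio at most $\rho\,e/(e-1)$. It also shows $\gamma_s\ge1/\rho$, from which general weakly submodular algorithms can guarantee at best $1/(1-e^{-1/\rho})$.

Both bounds exceed $\rho$ and stay above $e/(e-1)$, whereas $\rho\to1$ as the boost weakens. For $c=2$ and $r=1/4$ they are about $2.37$ and $2.06$, against $1.5$ for DAMP. Guarantees based on $\gamma$ remain exponential in $b$, as the path in Section 1 shows.

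## 5 Optimality of DAMP

We use two standard hypotheses.

- **Unique Games Conjecture** [Khot, 2002], in its regular form. For every $\eta>0$ there is an alphabet for which the following is NP-hard. Given a regular loopless graph with a bijection constraint on each edge, distinguish whether some labeling satisfies a $1-\eta$ fraction of the edges or every labeling satisfies at most an $\eta$ fraction.
- **Small-Set Expansion Hypothesis** [Raghavendra and Steurer, 2010]. For every $\eta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular graph, distinguish whether some set containing a $\delta$ fraction of the vertices has edge expansion at most $\eta$ or every such set has expansion at least $1-\eta$.

In all reductions, real parameters may be rounded to polynomially many bits, which changes $f$ negligibly.

**Theorem 3.** *Fix $c>1$, $0<r<1/c$ and $\epsilon\in(0,\rho-1)$. On $c$-fold instances with reproduction numbers $r$ and $cr$, approximating BoostMP within $\rho-\epsilon$ is NP-hard*

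1. *when all $b_i=1$, assuming the Unique Games Conjecture;*
2. *when $k=1$, assuming the Small-Set Expansion Hypothesis.*

*The instances have one seed, and their optimum is bounded below by a positive constant.*

*Proof.* Each hypothesis supplies a symmetric stochastic $n_0\times n_0$ matrix $W_0$ and a partition matroid of rank $b_0$. The ratio $b_0/n_0$ depends only on $\eta$, and the matroid polytope $\mathcal P$ satisfies $W_0\mathcal P\subseteq\mathcal P$. It is hard to distinguish:

- YES: some base $O$ has $\mathbf 1_O^\top W_0\mathbf 1_O\ge(1-\eta)b_0$.
- NO: $x^\top W_0x\le6\eta b_0$ for all $x\in\mathcal P$.

For Unique Games, take the walk matrix on vertex–label pairs, and allow one label per vertex. Rounding $x$ independently at each vertex proves the NO bound.

For Small-Set Expansion, take the walk matrix of the graph and the budget $b_0=\delta n_0\ge2$. A random $b_0$-subset of a set of size between $b_0$ and $2b_0$ retains each pair with probability at least $1/6$. So in the NO case, $\mathbf 1_U^\top W_0\mathbf 1_U\le6\eta b_0$ whenever $|U|\le2b_0$. Writing $x$ as a convex combination of feasible sets proves the NO bound.

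In the NO case, put $x'=W_0^{j-1}x\in\mathcal P$ and $\bar x=(x+x')/2$. For every $j\ge1$,
$$x^\top W_0^jx=x^\top W_0x'\le2\,\bar x^\top W_0\bar x\le12\eta b_0 .\tag{9}$$

*The instance.* Make $Q$ copies of each element, so that $n=Qn_0$ and $b=Qb_0$. In case 1, every copy of a group is a group of budget 1. In case 2, there is a single budget $b$. Let $W=W_0\otimes(\mathbf 1\mathbf 1^\top/Q)$ and $h=rW$. A seed sends rate $1/n$ to every node.

*Linearization.* Let $C$ be the diagonal matrix with entry $c$ on $S$ and 1 elsewhere. Consider the branching process that starts with $\mathrm{Poisson}(C_{tt}/n)$ particles at each $t$. A particle at $u$ has $\mathrm{Poisson}(rW_{ut}C_{tt})$ children at $t$. This process can be coupled to dominate the cascade, and to equal it when no two particles occupy the same node.

Add dummy particles so that there are $\mathrm{Poisson}(c)$ roots and every particle has $\mathrm{Poisson}(R)$ children. The total size $T$ has a finite third moment depending only on $c$ and $R$. Given the forest and the earlier locations, a particle lands on any given node with probability at most $1/Q$. Hence the expected number $\Lambda(S)$ of real particles exceeds the expected spread by at most $\mathbb E[T^3]/Q$.

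Let $g=\sum_{j\ge0}(rWC)^j\mathbf 1$, so that $\Lambda(S)=\mathbf 1^\top Cg/n$. We have $\mathbf 1^\top g=n+r\mathbf 1^\top Cg$ and $\mathbf 1^\top Cg=\mathbf 1^\top g+\theta\,\mathbf 1_S^\top g$. Solving these equations gives
$$f(S)=\frac{\theta}{(1-r)n}\,\mathbf 1_S^\top g\ \pm\ O(1/Q).$$
Here $g_v=\sum_jr^j\,\mathbb E\,c^{H_j}$, where $H_j$ counts the visits to $S$ in steps $1,\dots,j$ of the $W$-walk from $v$.

*The gap.* In the YES case, boost all copies of $O$. Since $W$ is doubly stochastic, a walk from a uniform node of $S$ first leaves $S$ at any given step with probability at most $\eta$. So
$$\mathbf 1_S^\top g\ge b\sum_jR^j(1-j\eta)=b\Big(\frac1{1-R}-O(\eta)\Big).$$
In the NO case, average a feasible $S$ over the copies and apply (9). This gives $\mathbf 1_S^\top W^j\mathbf 1_S\le12\eta b$ for all $j\ge1$. So
$$\mathbf 1_S^\top g\le b\sum_j(r^j+12\eta jR^j)=b\Big(\frac1{1-r}+O(\eta)\Big).$$
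Choose $\eta$ small and then $Q$ large. The ratio between the two cases exceeds $\rho-\epsilon$. Finally, $g\ge\mathbf 1$ and $b/n$ is a constant, which bounds the optimum from below. ∎

Letting $r\uparrow1/c$ shows that, under the same hypotheses, no constant ratio is possible at $R=1$.

## 6 Arbitrary Probabilities and Supercritical Networks

The hardness results of this section assume only P ≠ NP.

**Theorem 4.** *Fix $0<R<1$. Consider instances with arbitrary $p^0\le p^1$ such that $\sum_tp^1_{ut}\omega_t\le R\,\omega_u$ for all $u\in V$. The ratio $1/(1-R)$ is achievable up to the sampling error of Theorem 2. Every smaller constant ratio is NP-hard, even when all $b_i=1$.*

*Proof.* Make each arc red with probability $p^0$, blue with probability $p^1-p^0$, and absent otherwise. Put $\ell'_v=\omega_v\Pr[v\text{ is an entry}]$. Boosted entries become active, and every newly active node is reached from one of them outside $A$. Counting paths gives $\ell'(S)\le f(S)\le\ell'(S)/(1-R)$. We estimate and maximize $\ell'$ as in Theorem 2.

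For hardness, take Label Cover on a simple biregular graph $(U,U')$ with left degree $d$ and projections $\pi_{uu'}$. For every $\eta>0$, it is NP-hard to distinguish value 1 from value at most $\eta$ [Raz, 1998; Feige, 1998].

Fix a constant $L$. For $j=0,\dots,L$, layer $j$ has one group of budget 1 for every tuple in $(U')^j\times U^{L-j}$. The nodes of the group are the labelings of that tuple. A node in layer $j<L$ has $d$ arcs, each with $p^1=R/d$. They replace its $(j+1)$-st coordinate $(u,a)$ by $(u',\pi_{uu'}(a))$, for the $d$ neighbors $u'$ of $u$. The seed has an arc with $p^1=\eta/|U|^L$ to every node of layer 0. All $p^0$ are zero.

If the value is 1, boost the nodes that agree with a satisfying labeling. With probability at least $\eta(1-\eta)$, exactly one node of layer 0 is activated. Its descendants form a tree of boosted nodes. So $f(S^*)\ge\eta(1-\eta)\sum_{j=0}^LR^j$.

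If the value is at most $\eta$, take any feasible $S$ and fix the last $L-1$ vertices of a tuple. The first labels of the selected nodes in layers 0 and 1 form a partial labeling. Hence the expected number of active nodes is at most $\eta$ in layer 0 and at most $\eta^2R$ in layer 1. So $f(S)\le\eta\big(1+\eta R/(1-R)\big)$. Take $L$ large and $\eta$ small. ∎

**Theorem 5.** *For every $c>1$ and $R>1$ there is $\delta>0$ such that it is NP-hard to distinguish $f(S^*)\ge\delta n$ from $f(S^*)\le1/\delta$. This holds for $c$-fold instances with reproduction numbers $R/c$ and $R$, one seed, and $k=1$.*

*Proof.* For some $\delta_0>0$ the following is NP-hard [Chlebík and Chlebíková, 2006]. Given a cubic graph $H$ on $m$ vertices and an integer $j$, distinguish whether its independence number is at least $j$ or at most $j-\delta_0m$.

*The instance.* Every vertex of $H$ is a node of mass 1. Every edge $e=uv$ gives two auxiliary nodes $x_e,y_e$ of mass $\kappa\ge2$. Thus $n=4m$, and the total mass is $M=(3\kappa+1)m$. The budget is $3m+j$. There are two kinds of arcs, and rates on the same pair add.

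- *Local* arcs $x_e\to u$, $x_e\to v$, $u\to y_e$ and $v\to y_e$ have rate $\tau$.
- *Global* arcs go from the seed and from every node to every node $t$, with rate $\mu\cdot\mathrm{mass}(t)/M$.

Let $L_S(t)$ be the set reached from $t$ by local arcs when $S$ is boosted. It has at most 8 nodes. Put
$$G(S)=\sum_t\mathrm{mass}(t)\,c^{\mathbf 1\{t\in S\}}\,\mathbb E|L_S(t)|.$$
Adding a node $u$ to $S$ raises $G$ by $\theta\,\mathrm{mass}(u)$ plus a nonnegative term of size $O_{c,\kappa}(\tau)$. So for small $\tau$, the feasible maximum of $G$ is attained by all auxiliary nodes together with a set $U$ of $j$ vertices.

Write $p_0=1-e^{-\tau}$ and $p_1=1-e^{-c\tau}$. Let $p_u=p_1$ for $u\in U$, and $p_u=p_0$ otherwise. For such a set, $\mathbb E|L_S(y_e)|=1$, $\mathbb E|L_S(u)|=1+3p_1$, and
$$\mathbb E|L_S(x_e)|=1+(1+3p_1)(p_u+p_v)-p_1^2p_up_v .$$
As $H$ is regular, $G(S)=G_1-B\,e_H(U)$. Here $e_H(U)$ counts the edges inside $U$, and $B=\kappa c\,p_1^2(p_1-p_0)^2$. The number $G_1$ depends on the input only through $m$ and $j$, and $3\kappa cm\le G_1=O(m)$.

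In the YES case, $\max G=G_1$. In the NO case, every $j$-set spans at least $\delta_0m$ edges, so $\max G\le G_1-B\delta_0m$. For small $\tau$, $G(\emptyset)$ satisfies this last bound in both cases.

Set $\mu=(1+\delta_1)M/G_1$ and $\Phi(S)=\mu G(S)/M$. For a small constant $\delta_1>0$, the YES solution has $\Phi=1+\delta_1$, while $\emptyset$ and all NO solutions have $\Phi\le1-\delta_1$. The boosted rate out of any node is at most
$$c(\mu+3\tau)\le(1+\delta_1)\Big(1+\frac1{3\kappa}\Big)+3c\tau .$$
This is at most $R$ if we choose $\kappa$ large, then $\tau$ small, and then $\delta_1$ small.

*Small spread.* The global arcs out of one node, followed by local arcs, activate at most $\Phi$ nodes in expectation. If $\Phi\le1-\delta_1$, the expected spread is therefore at most $1/\delta_1$.

*Large spread.* Suppose $\Phi=1+\delta_1$. Keep a queue of active nodes, starting with the seed. At each step, remove one node, reveal its global arcs and the resulting local cascades, and enqueue the $\xi$ newly active nodes.

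Suppose at most $\delta_2n$ nodes are active. Local degrees are bounded, so only an $O(\delta_2)$ fraction of the mass is within two local arcs of an active node. Overlaps between the local cascades of one step cost $O(1/n)$ in expectation. Thus, for small $\delta_2$ and large $n$, we have $\mathbb E[\xi\mid\text{past}]\ge1+\delta_1/2$ and $\mathbb E[\xi^2\mid\text{past}]=O(1)$.

It follows that $\mathbb E[e^{-a(\xi-1)}\mid\text{past}]\le1$ for some constant $a>0$. Apply optional stopping to $e^{-a\cdot(\text{queue length})}$. The queue empties before $\delta_2n$ nodes are active with probability at most $e^{-a}$. Hence $f(S^*)\ge(1-e^{-a})\delta_2n-1/\delta_1$. ∎

## 7 Discussion

The approximability of boosting changes at the epidemic threshold of the boosted network. Below it, one ranking of the users attains the optimal ratio for every partition and every choice of budgets. Above it, a factor linear in $n$ is NP-hard.

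Three limitations remain. First, the optimality of $(1-r)/(1-R)$ rests on the hypotheses of Section 5. Second, Theorem 1 needs the same factor $c$ on all arcs, because recoloring must preserve odds. We do not know the exact ratio when $c$ is only an upper bound on arc-dependent factors. Third, the experiments of Nguyen and Thai use $p^1_{ut}=2/d_t$ on an undirected graph. Those parameters lie outside the subcritical regime, and Theorem 5 is not proved for that particular family.
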